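# Near-Optimal Lower Bounds for Default Proofs in Deontic Action Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permission may follow from a set of norms for a simple reason and still have no short formal proof. We determine how expensive proofs can be in the default logic that Castro, Cassano, Fervari and Areces built on Segerberg's deontic action logic. We count the instances of the two axioms that distribute permission and prohibition over choice. For a problem of size $s$ over $n$ basic actions, $O(s2^n)$ instances always suffice. We prove that the exponent is optimal. For every $0<\varepsilon\le1$ and all large $n$, there is a problem of size $n^{O(1/\varepsilon)}$ whose conclusion has default proofs, all of which use more than $2^{(1-\varepsilon)n}$ instances. It has disjunctive premises, one basic deontic default and an atomic conclusion. With Horn premises, basic deontic defaults and an atomic conclusion, linearly many instances suffice for a proof. Even then, a set of instances that suffices for all consistency checks may need more than $2^{(1-\varepsilon)n}$ members. The lower bounds are unconditional, and the first one carries over to the modal logic K and to Standard Deontic Logic.

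## 1 Introduction

An autonomous system that acts under norms may be asked to justify what it does. Consider a mission flown by three drones. Every route is supervised by one of two control centres, and the mission is permitted whenever two drones fly routes supervised by the same centre. The drones do not know who supervises which route. They can still conclude that the mission is permitted, since two of any three routes share a centre. How long does this argument become when it is written in a deontic calculus?

Segerberg's Deontic Action Logic (DAL) [17] is a natural setting for the question. In DAL, actions form a Boolean algebra, and the permitted and the forbidden actions form two ideals. Castro, Cassano, Fervari and Areces [5] add Reiter's normal defaults [16] to DAL. They introduce a Hilbert-style notion of default proof, which includes a consistency check, and they study its completeness by enlarging the two ideals inside a Lindenbaum–Tarski algebra. They also propose to automate reasoning about these ideals with SMT solvers.

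Completeness gives no bound on the size of proofs. The algebra generated by $n$ basic actions has up to $2^n$ atoms, and a proof can always treat them one at a time. One would hope that well-chosen compound actions allow a proof to treat many atoms at once. We show that, in the worst case, this does not even improve the base of the exponential.

### 1.1 Contributions

The *cost* of a proof is the number of distinct instances it uses of the axioms

$$\mathsf P(\alpha\sqcup\beta)\leftrightarrow \mathsf P(\alpha)\wedge\mathsf P(\beta)\qquad\text{and}\qquad \mathsf F(\alpha\sqcup\beta)\leftrightarrow \mathsf F(\alpha)\wedge\mathsf F(\beta).$$

All propositional and equational reasoning is free, and actions may be arbitrarily large. A lower bound on cost is therefore also a lower bound on the number of lines.

First, we determine the worst-case exponent. Cost $O(s2^n)$ always suffices for problems of size $s$ over $n$ basic actions (Theorem 1). Some problems of size $n^{O(1/\varepsilon)}$ need cost $2^{(1-\varepsilon)n}$, and some of size $2^{\varepsilon n}$ need cost $2^n/n^{O(1/\varepsilon)}$ (Theorem 4 and Corollary 1). Their conclusion is an algebraic default consequence in the sense of [5]. The difficulty comes from reasoning by cases: with Horn premises, defaults between atomic formulas, and an atomic conclusion, linear cost suffices (Theorem 2).

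Second, we prove the same lower bound for the consistency check (Theorem 5). Here all premises have the form $\neg\mathsf P(\alpha)$, and the cases are produced by basic deontic defaults. If the check is restricted to a fixed set of instances below the bound, it accepts a conclusion that does not follow.

The closest earlier result is Hrubeš's exponential lower bound on the number of distribution axioms in modal proofs [9, 10]. Our hard premises are modelled on his formulas. His method turns a proof into a monotone circuit at a quadratic loss, and so it cannot go beyond roughly $2^{n/2}$, whatever circuit lower bound is used. We avoid this loss by building a countermodel directly from the instances that a proof uses. This also gives the bound $2^{(1-\varepsilon)n}$ for modal formulas in $n$ variables (Corollary 3). The combinatorial tools come from the study of monotone circuits and are credited in Section 5.

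### 1.2 Structure

Section 2 recalls DAL and default proofs. Section 3 proves the upper bounds, constructs families of sets that imitate ideals, and derives the lower bounds from them. Section 4 returns to the drones. Section 5 discusses related work and open questions.

## 2 Preliminaries

### 2.1 Actions as Sets

*Actions* are built from basic actions $a_1,a_2,\dots$ by means of $\sqcup$, $\sqcap$, complement, $0$ and $1$. We write $\alpha\not\equiv\beta$ for the action $(\alpha\sqcap\overline\beta)\sqcup(\overline\alpha\sqcap\beta)$.

Given $n$, let $\Omega=\{0,1\}^n$. Put $\|a_i\|=\{x\in\Omega : x_i=1\}$ for $i\le n$, and $\|a_i\|=\emptyset$ for $i>n$. The set operations extend this to a set $\|\alpha\|\subseteq\Omega$ for every action $\alpha$. For actions over $a_1,\dots,a_n$, the equation $\alpha=\beta$ is an identity of Boolean algebras iff $\|\alpha\|=\|\beta\|$. The *minterm* $\mu_x$ is the meet of $n$ basic or complemented basic actions with $\|\mu_x\|=\{x\}$.

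### 2.2 Deontic Action Logic

The *atomic formulas* of DAL are $\alpha=\beta$, $\mathsf P(\alpha)$ and $\mathsf F(\alpha)$. Formulas are Boolean combinations of these. A *model* consists of a non-degenerate Boolean algebra, a valuation of the actions in it, and two ideals whose intersection is $\{0\}$. The ideals interpret $\mathsf P$ and $\mathsf F$.

**Definition 1** ([17, 5]). The axioms of DAL are:

1. complete sets of axioms for propositional logic, for Boolean algebras and for equality, together with $\neg(0=1)$;
2. the substitution axioms $\alpha=\beta\to(\varphi\to\varphi')$, where $\varphi'$ results from $\varphi$ by replacing some occurrences of $\alpha$ with $\beta$;
3. the deontic axioms
   - **D1.** $\mathsf P(\alpha\sqcup\beta)\leftrightarrow(\mathsf P(\alpha)\wedge\mathsf P(\beta))$,
   - **D2.** $\mathsf F(\alpha\sqcup\beta)\leftrightarrow(\mathsf F(\alpha)\wedge\mathsf F(\beta))$,
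   - **D3.** $\alpha=0\leftrightarrow(\mathsf P(\alpha)\wedge\mathsf F(\alpha))$.

The only rule is modus ponens, and $\vdash$ denotes provability.

This calculus is sound and strongly complete [17]. Our bounds on cost do not depend on the choice made in item 1. In particular, all tautologies and all Boolean identities may be taken as axioms.

We use the following models. Let $p,f\subseteq\Omega$ with $p\cap f\ne\Omega$, and put $L=\Omega\setminus(p\cap f)$. The model $\mathfrak M(p,f)$ has the subsets of $L$ as its algebra and $\alpha\mapsto\|\alpha\|\cap L$ as its valuation. Its ideals are generated by $p\setminus f$ and $f\setminus p$. In this model,

$$\mathsf P(\alpha)\text{ holds iff }\|\alpha\|\subseteq p,\qquad \mathsf F(\alpha)\text{ holds iff }\|\alpha\|\subseteq f,\qquad \alpha=\beta\text{ holds iff }\|\alpha\not\equiv\beta\|\subseteq p\cap f. \tag{1}$$

### 2.3 Default Proofs and Their Cost

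A *normal default* $\psi/\psi'$ has a prerequisite $\psi$ and a consequent $\psi'$. The *basic deontic defaults* are $\mathsf P(\alpha)/\mathsf P(\beta)$ and $\mathsf F(\alpha)/\mathsf F(\beta)$, written $\mathsf P(\alpha/\beta)$ and $\mathsf F(\alpha/\beta)$.

A *problem* $(\Phi,\Delta,\varphi)$ consists of a finite consistent set $\Phi$ of premises, a finite set $\Delta$ of normal defaults and a conclusion $\varphi$. Its *size* is its number of symbols. It is *over $n$ basic actions* if it mentions no basic action other than $a_1,\dots,a_n$. Proofs may mention further basic actions.

**Definition 2** ([5]). A *derivation* is a finite sequence of formulas, called lines. Each line is an axiom, belongs to $\Phi$, follows from earlier lines by modus ponens, or is the consequent of a default in $\Delta$ whose prerequisite is an earlier line. A *default proof* is a derivation that passes the *consistency check*: its lines, together with $\Phi$, are consistent in DAL. We write $\Phi\vdash_\Delta\varphi$ if some default proof ends in $\varphi$.

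Default provability coincides with membership in some Reiter extension [5, Section 3.2]. The definition printed in [5] leaves $\Phi$ out of the check. The proof of the equivalence needs it, so we include it.

**Definition 3.** The *cost* of a derivation is the number of distinct instances of D1 and D2 that it uses as axioms. A set $\Sigma$ of such instances is *adequate* for $(\Phi,\Delta,\varphi)$ if it exposes every failed check. That is, whenever a derivation of $\varphi$ fails the check, $\bot$ has a DAL proof from $\Phi$ and the lines of the derivation in which all D1 and D2 axioms belong to $\Sigma$.

We need only a brief description of the algebraic notions of [5, Section 3.3]. The Lindenbaum–Tarski algebra of $\Phi$ consists of the actions modulo provable equality. It carries the ideals of provably permitted and provably forbidden actions. An *algebraic extension* is built from these ideals by applying basic deontic defaults for as long as possible. The default $\mathsf P(\alpha/\beta)$ adds $\beta$ to the permitted ideal if $\alpha$ is already there, the two ideals still meet only in $0$, and one further test succeeds. That test is vacuous when $\Phi$ proves no formula $\neg\mathsf P(\gamma)$. Prohibitions are treated symmetrically.

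A formula is an *algebraic default consequence* if, for some algebraic extension, it holds under every enlargement to a pair of ideals meeting only in $0$. The completeness theorem of [5] asserts that such formulas have default proofs. It needs a restriction on the conclusion, as $\neg(a_1=0)$ with $\Phi=\Delta=\emptyset$ shows. We do not rely on it, and verify provability directly.

## 3 The Cost of Default Reasoning on DAL

### 3.1 Upper Bounds

We first make precise the strategy of treating minterms one at a time. A *truth assignment* gives arbitrary truth values to the atomic formulas.

**Property 1.** Let $S$ be a set of $t$ atomic formulas over $n$ basic actions. There is a set $\Gamma$ of $O((t+1)2^n)$ formulas such that:

- each member of $\Gamma$ is a Boolean identity, $\neg(0=1)$, a substitution axiom, or an instance of D1–D3;
- at most $2(t+1)2^n$ members are instances of D1 or D2;
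- every truth assignment satisfying $\Gamma$ agrees on $S$ with some model.

*Proof.* Add $0=1$ to $S$. For an action $\alpha$ with $\|\alpha\|=\{x_1,\dots,x_l\}$, put $\nu_0=0$ and $\nu_j=\nu_{j-1}\sqcup\mu_{x_j}$. Take the $l$ instances of D1 for the pairs $(\nu_{j-1},\mu_{x_j})$, the identities $0=0$, $\alpha=\nu_l$ and $\nu_l=\alpha$, two substitution axioms, and D3 for $0$. Together they tautologically imply

$$\mathsf P(\alpha)\leftrightarrow\bigwedge_{x\in\|\alpha\|}\mathsf P(\mu_x).$$

The same works for $\mathsf F$, with D2 in place of D1.

For an equation $\alpha=\beta$, let $\delta$ be $\alpha\not\equiv\beta$. A constant number of identities and substitution axioms imply $\alpha=\beta\leftrightarrow\delta=0$. From left to right, substitute in the identity $(\alpha\not\equiv\alpha)=0$. From right to left, replace $\delta$ by $0$ in the identity $\alpha=(\beta\not\equiv\delta)$, and then replace $\beta\not\equiv0$ by $\beta$. By D3 the equation is thus equivalent to $\mathsf P(\delta)\wedge\mathsf F(\delta)$, and we expand both conjuncts as above.

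Let $\Gamma$ consist of $\neg(0=1)$ and the formulas used for the members of $S$. Given an assignment satisfying $\Gamma$, put $p=\{x:\mathsf P(\mu_x)\text{ is true}\}$ and $f=\{x:\mathsf F(\mu_x)\text{ is true}\}$. The members of $S$ then take the values given by (1). As $0=1$ is false, $p\cap f\neq\Omega$. So $\mathfrak M(p,f)$ is the required model. ∎

**Theorem 1.** Every problem $(\Phi,\Delta,\varphi)$ of size $s$ over $n$ basic actions has an adequate set with at most $2(s+1)2^n$ members. If $\Phi\vdash_\Delta\varphi$, there is a default proof of cost at most $2(s+1)2^n$. If all tautologies and Boolean identities are axioms, this proof can be taken to have $O(s2^n)$ lines.

*Proof.* Apply Property 1 to the atomic formulas of the problem. Among Boolean combinations of these formulas, every DAL consequence becomes a tautological consequence once $\Gamma$ is added to the premises.

If a derivation fails the check, then $\Phi$ is inconsistent with the consequents of the defaults it uses. Together with $\Gamma$, these formulas are propositionally unsatisfiable. Hence the instances of D1 and D2 in $\Gamma$ form an adequate set.

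Now take a default proof of $\varphi$ and list its defaults in order of first use. Each prerequisite follows tautologically from $\Gamma$, $\Phi$ and the earlier consequents. Likewise, $\varphi$ follows from $\Gamma$, $\Phi$ and all the consequents. This yields a derivation of the stated cost. It passes the check because it uses the same defaults.

For the number of lines, form the conjunction of $\Gamma\cup\Phi$, using a constant number of lines for each member. A constant number of further lines then derives each prerequisite, detaches the consequent and adds it to the conjunction. ∎

Without reasoning by cases, much less is needed. A *Horn clause* is a formula $\psi_1\wedge\dots\wedge\psi_l\to\psi$ with $l\ge0$, where the $\psi_i$ are atomic and $\psi$ is atomic or $\bot$. Negated atomic formulas count as Horn clauses.

**Theorem 2.** Let $(\Phi,\Delta,\varphi)$ be a problem in which the premises are Horn clauses, and in which $\varphi$ and all prerequisites and consequents are atomic. Suppose it contains $t$ distinct atomic formulas. If $\Phi\vdash_\Delta\varphi$, then $\varphi$ has a default proof of cost at most $4t$.

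*Proof.* Choose $n$ so that the problem is over $n$ basic actions. Let $\Delta'$ be the set of defaults used in a given default proof. We grow a set $\Psi$ of derived atomic formulas, starting from $\emptyset$. We also maintain actions $\pi$ and $\eta$, initially $0$, together with derivations of $\mathsf P(\pi)$ and $\mathsf F(\eta)$. Call an atomic formula *covered* if it meets its condition in (1) for $p=\|\pi\|$ and $f=\|\eta\|$.

At each step, add to $\Psi$ a new one of the $t$ atomic formulas that is

- covered, or
- the head of a premise whose body lies in $\Psi$, or
- the consequent of a default in $\Delta'$ whose prerequisite lies in $\Psi$.

Deriving it costs at most two instances. For example, if $\|\alpha\|\subseteq\|\pi\|$, then $\pi=\pi\sqcup\alpha$ is an identity, and one instance of D1 gives $\mathsf P(\alpha)$. Equations are reduced to a permission and a prohibition as in Property 1.

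If the new formula is $\mathsf P(\alpha)$, join $\alpha$ to $\pi$. If it is $\mathsf F(\alpha)$, join $\alpha$ to $\eta$. If it is $\alpha=\beta$, join $\alpha\not\equiv\beta$ to both. This costs at most two more instances, so the total is at most $4t$. All lines follow from $\Phi$ and the consequents of $\Delta'$, so the check is passed.

It remains to show that $\varphi\in\Psi$ when the process stops. By consistency, $p\cap f\ne\Omega$, and no premise with head $\bot$ has its body in $\Psi$. Among the $t$ atomic formulas, $\mathfrak M(p,f)$ satisfies exactly those in $\Psi$. It therefore satisfies $\Phi$, and it satisfies the consequent of a default in $\Delta'$ whenever it satisfies the prerequisite. By induction it satisfies every line of the given proof. Thus $\varphi\in\Psi$. ∎

### 3.2 Families That Imitate Ideals

A derivation of small cost uses closure of the permitted ideal under only a few joins. We construct a family of sets that is closed under these joins but is not an ideal.

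From now on, fix integers $k\ge3$ and $b\ge1$ with $2^b\ge16k^4b$, and put

$$n=kb+1,\qquad m=2^b,\qquad r=2kb,\qquad \kappa=4k^3r,\qquad N=\Big(\frac m{2\kappa}\Big)^k=\frac{2^{n-1}}{(16k^4b)^k}.$$

Note that $m\ge2\kappa$. Write $c$ for $a_n$ and $U$ for $\|c\|$. Divide the other basic actions into $k$ *blocks* of $b$ actions each.

A *vertex* in block $i$ is a pair $(i,w)$ with $w\in\{0,1\}^b$. A *pattern* is a set of vertices with at most one in each block. It is *proper* if it has fewer than $k$ vertices, and it is an *edge* if it has exactly two. We identify the $m^k$ points of $U$ with the patterns of $k$ vertices. For $X\subseteq U$ and a pattern $\rho$, put $X_\rho=\{x\in X:\rho\subseteq x\}$.

A *colouring* $\chi$ maps the vertices to $\{1,\dots,k-1\}$. A pattern is *rainbow* if $\chi$ is injective on it. An edge that is not rainbow is *monochromatic*. By the pigeonhole principle, for every colouring,

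$$U=\bigcup\{U_{uv}: uv\text{ is a monochromatic edge}\}. \tag{2}$$

**Definition 4.** A proper pattern $\rho$ is a *core* of $X\subseteq U$ if there is a nonempty $Y\subseteq X_\rho$, called a *witness*, such that

$$|Y_\sigma|\le\kappa^{-|\sigma\setminus\rho|}\,|Y|\quad\text{for every pattern }\sigma\supseteq\rho.$$

In the usual terminology, $Y$ is $\kappa$-spread outside $\rho$. A core of $X$ is also a core of every superset of $X$.

**Property 2.** Every $X\subseteq U$ with $|X|>\kappa^k$ has a core.

*Proof.* Choose a pattern $\rho$ that maximizes $\kappa^{|\rho|}|X_\rho|$. The empty pattern gives a value above $\kappa^k$, and a pattern of $k$ vertices gives at most $\kappa^k$. So $\rho$ is proper and $X_\rho\ne\emptyset$. By maximality, $X_\rho$ is a witness. ∎

The next property treats many sets at once, in no particular order. This matters because a derivation may use its joins in a different order in each case it considers.

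**Property 3.** Let $X_1,\dots,X_t\subseteq U$. There is $W\subseteq U$ with $|U\setminus W|\le t\kappa^k$ such that, for every $j$, each point of $X_j\cap W$ contains a core of $X_j\cap W$.

*Proof.* Start with $W=U$. While there are $j$ and $x\in X_j\cap W$ such that $x$ contains no core of $X_j\cap W$, delete $x$ from $W$ and charge it to $j$.

Suppose that more than $\kappa^k$ points are charged to some $j$. By Property 2, the set of these points has a core $\rho$, with a witness $Y$. Let $x$ be the first point of $Y$ to be deleted. Just before that deletion, $Y\subseteq X_j\cap W$. So $\rho\subseteq x$ was a core of $X_j\cap W$ at that moment, a contradiction. ∎

**Property 4.** Let $\rho$ be a core with witness $Y$, and for each $x\in Y$ let $\tau(x)\subseteq x$ be a proper pattern. Choose a colouring uniformly at random. The probability that $\rho$ is rainbow and no $\tau(x)$ is rainbow is at most $2^{-r}$.

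*Proof.* Each $\tau(x)$ misses some block. Hence there are a block $i$ and a set $Y'\subseteq Y$ with $|Y'|\ge|Y|/k$ such that $\tau(x)$ misses block $i$ for all $x\in Y'$. Let $J$ be the set of blocks other than $i$ that $\rho$ misses. Write $x_J$ for the set of vertices of $x$ in these blocks.

Condition on any colours for the vertices of $\rho$ that make it rainbow. The vertices of $\rho$ outside block $i$ use $k-1-|J|$ colours. Assign the other $|J|$ colours bijectively to the blocks in $J$. Let $H$ be the set of vertices in these blocks that receive the colour assigned to their block. If $x\in Y'$ and $x_J\subseteq H$, then $x$ is rainbow outside block $i$, and so $\tau(x)$ is rainbow. If $J=\emptyset$, we are done.

Otherwise, $H$ contains each vertex of the blocks in $J$ independently with probability $1/(k-1)$. Let $Q$ contain each such vertex independently with probability $q=1/(kr)$. A union of $r$ independent copies of $Q$ contains each vertex independently with probability at most $1/k$, so it can be coupled to lie inside $H$. It therefore suffices to prove that, with probability at least $1/2$, some $x\in Y'$ has $x_J\subseteq Q$.

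Let $Z$ be the number of such $x$. Its mean is $\lambda=|Y'|q^{|J|}$. Two points that agree in no block of $J$ contribute independent events. Fix $x\in Y'$ and a nonempty $S\subseteq J$. The number of $x'\in Y'$ that agree with $x$ in exactly the blocks $S$ of $J$ is at most $\kappa^{-|S|}|Y|\le k\kappa^{-|S|}|Y'|$. For each of them, $x_J\cup x'_J\subseteq Q$ has probability $q^{2|J|-|S|}$. Since $q\kappa=4k^2$,

$$\frac{\operatorname{Var}Z}{\lambda^2}\le k\sum_{\emptyset\ne S\subseteq J}(q\kappa)^{-|S|}\le k\Big(\Big(1+\frac1{4k^2}\Big)^k-1\Big)\le k\big(e^{1/(4k)}-1\big)\le\frac12 .$$

By Chebyshev's inequality, $\Pr[Z=0]\le1/2$. ∎

We can now construct the family. By (2), no ideal satisfies both (ii) and (iii) below.

**Theorem 3.** Let $(A_j,B_j)$, for $1\le j\le T$, be pairs of subsets of $U$, where $T\le N$. There are a colouring $\chi$ and a downward closed family $\mathcal I$ of subsets of $U$, with $\emptyset\in\mathcal I$, such that:

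- (i) if $A_j\in\mathcal I$ and $B_j\in\mathcal I$, then $A_j\cup B_j\in\mathcal I$;
- (ii) $U_{uv}\in\mathcal I$ for every monochromatic edge $uv$;
- (iii) $U\notin\mathcal I$.

*Proof.* Apply Property 3 to the $2T$ sets $A_j$ and $B_j$. The resulting set $W$ satisfies $|U\setminus W|\le2N\kappa^k\le m^k/2$.

For each $j$ and each core $\rho$ of $(A_j\cup B_j)\cap W$, fix a witness $Y$. Every $x\in Y$ lies in $A_j\cap W$ or in $B_j\cap W$. So we can also fix a pattern $\tau(x)\subseteq x$ that is a core of one of these two sets. The number of pairs $(j,\rho)$ is at most

$$N(m+1)^k\le m^{2k}/\kappa^k<2^r.$$

By Property 4 and the union bound, there is a colouring $\chi$ with the following property: for every pair $(j,\rho)$ in which $\rho$ is rainbow, one of the associated patterns $\tau(x)$ is rainbow. Define

$$\mathcal I=\{X\subseteq U : X\cap W\text{ has no rainbow core}\}.$$

This family is downward closed. It contains $\emptyset$ because witnesses are nonempty.

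For (i), suppose that $(A_j\cup B_j)\cap W$ has a rainbow core. By the choice of $\chi$, so does $A_j\cap W$ or $B_j\cap W$.

For (ii), let $\rho$ be a core of $U_{uv}\cap W$ with witness $Y$. Every point of $Y$ contains $\sigma=\rho\cup\{u,v\}$, so $\sigma$ is a pattern and $Y_\sigma=Y$. As $\kappa>1$, this forces $\sigma=\rho$. Thus $\rho$ contains $u$ and $v$, and it is not rainbow.

For (iii), recall that $|W|\ge m^k/2$ and $m\ge2\kappa$. For every nonempty pattern $\sigma$,

$$|W_\sigma|\le m^{k-|\sigma|}\le2m^{-|\sigma|}|W|\le\kappa^{-|\sigma|}|W|.$$

So the empty pattern is a core of $W$, and it is rainbow. ∎

We turn these families into interpretations of DAL formulas.

**Definition 5.** Let $\mathcal I$ be as in Theorem 3 and let $G\subseteq\Omega\setminus U$. The truth assignment $\mathfrak Q(\mathcal I,G)$ is defined as follows:

- $\alpha=\beta$ is true iff $\|\alpha\|=\|\beta\|$;
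- $\mathsf F(\alpha)$ is true iff $\|\alpha\|=\emptyset$;
- $\mathsf P(\alpha)$ is true iff $\|\alpha\|\cap U\in\mathcal I$ and $\|\alpha\|\setminus U\subseteq G$.

**Property 5.** Let $\Sigma$ be a set of at most $N$ instances of D1 and D2. There are $\chi$ and $\mathcal I$ as in Theorem 3 such that, for every $G\subseteq\Omega\setminus U$, the assignment $\mathfrak Q(\mathcal I,G)$ satisfies $\Sigma$ and every axiom that is not an instance of D1.

*Proof.* Apply Theorem 3 to the pairs $(\|\alpha\|\cap U,\|\beta\|\cap U)$, one for each instance of D1 in $\Sigma$. Equations are evaluated in a non-degenerate Boolean algebra, and the truth of a formula depends only on the sets that its actions denote. This gives the axioms in items 1 and 2 of Definition 1. Axiom D2 is immediate, and D3 holds because $\emptyset\in\mathcal I$. The instances of D1 in $\Sigma$ hold from left to right by downward closure, and from right to left by (i). ∎

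### 3.3 A Lower Bound for Default Proofs

For each edge $uv$, let $e_{uv}$ be the meet of $c$ with the $2b$ basic or complemented basic actions that describe $u$ and $v$. Then $\|e_{uv}\|=U_{uv}$.

We also choose pairwise distinct minterms below $\overline c$: a minterm $g_{v,h}$ for each vertex $v$ and colour $h$, and a minterm $d_{uv}$ for each edge $uv$. Fewer than $k^2m^2\le m^k$ minterms are needed, so this is possible and at least one is left over.

Let $\Phi_1$ consist of the formulas

$$\begin{array}{ll}
\mathsf P(g_{v,1})\vee\dots\vee\mathsf P(g_{v,k-1})&\text{for each vertex }v,\\[2pt]
\mathsf P(g_{u,h})\wedge\mathsf P(g_{v,h})\to\mathsf P(e_{uv})&\text{for each edge }uv\text{ and colour }h.
\end{array}$$

Let $\Delta_1=\{\mathsf P(c/1)\}$.

**Theorem 4.** The formula $\mathsf P(1)$ is not provable from $\Phi_1$ in DAL. Under $\Delta_1$, it has a default proof and is an algebraic default consequence of $\Phi_1$. Every derivation of $\mathsf P(1)$ from $\Phi_1$ under $\Delta_1$ has cost greater than $N$.

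*Proof.* Let $p$ be the union of $U$ and all the sets $\|g_{v,h}\|$. Then $\mathfrak M(p,\emptyset)$ satisfies $\Phi_1$ and falsifies $\mathsf P(1)$.

In any model of $\Phi_1$, choose a colouring $\chi$ such that each $g_{v,\chi(v)}$ is permitted. Then $e_{uv}$ is permitted for every monochromatic edge, and so $c$ is permitted by (2). Thus $\Phi_1\vdash\mathsf P(c)$, and the default yields $\mathsf P(1)$.

Consider the free Boolean algebra on all basic actions, with everything permitted and only $0$ forbidden. It satisfies $\Phi_1$ and $\mathsf P(1)$, so the derivation passes the check. The same model shows that $\Phi_1$ proves no formula $\neg\mathsf P(\gamma)$, and that the ideal of provably forbidden actions is $\{0\}$. Hence the default also applies in the Lindenbaum–Tarski algebra. It produces an algebraic extension in which everything is permitted, and so $\mathsf P(1)$ is an algebraic default consequence.

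Now take a derivation of cost at most $N$. Apply Property 5 to the instances it uses, and let $G=\bigcup_v\|g_{v,\chi(v)}\|$. Under $\mathfrak Q(\mathcal I,G)$, the formula $\mathsf P(g_{v,h})$ is true iff $h=\chi(v)$. Hence $\Phi_1$ is true by (ii), while $\mathsf P(c)$ and $\mathsf P(1)$ are false by (iii).

By induction, every line of the derivation is true. Indeed, its axioms and premises are true, and modus ponens preserves truth. The default is never applied, since its prerequisite is false and so cannot be an earlier line. Therefore $\mathsf P(1)$ is not a line. ∎

### 3.4 A Lower Bound for Consistency Checks

In Theorem 4 the expense lies in proving a prerequisite from disjunctive premises. We now remove the disjunctions and let the defaults choose the colouring.

Let $\Phi_2$ consist of $\neg\mathsf P(c)$ and the formulas $\neg\mathsf P(g_{v,h}\sqcup g_{v,h'})$ for each vertex $v$ and colours $h\ne h'$. This set holds in $\mathfrak M(\emptyset,\emptyset)$. Let $\Delta_2$ consist of the basic deontic defaults

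$$\begin{array}{ll}
\mathsf P(0\,/\,g_{v,h})&\text{for each vertex }v\text{ and colour }h,\\[2pt]
\mathsf P(g_{u,h}\sqcup g_{v,h'}\,/\,d_{uv})&\text{for each edge }uv\text{ and colours }h\ne h',\\[2pt]
\mathsf P(g_{u,h}\sqcup g_{v,h}\,/\,d_{uv}\sqcup e_{uv})&\text{for each edge }uv\text{ and colour }h.
\end{array}$$

Let $d$ be the join of all the $d_{uv}$. Intuitively, $d_{uv}$ records that the edge $uv$ has been inspected.

**Theorem 5.** We have $\Phi_2\nvdash_{\Delta_2}\mathsf P(d)$. Every adequate set for $(\Phi_2,\Delta_2,\mathsf P(d))$ has more than $N$ members.

*Proof.* Suppose that $\mathsf P(d)$ has a default proof. Let $p$ be the union of the sets $\|\beta\|$ over the consequents $\mathsf P(\beta)$ that it detaches. These consequents imply $\mathsf P(\alpha)$ for every $\alpha$ over $a_1,\dots,a_n$ with $\|\alpha\|\subseteq p$. As the check is passed, $\mathfrak M(p,\emptyset)$ satisfies $\Phi_2$. It also satisfies the consequents, and hence every line.

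In particular $\|d\|\subseteq p$. So for every edge $uv$, some default with $d_{uv}$ in its consequent was applied, and its prerequisite is true in the model. Together with $\Phi_2$, this shows that each vertex $v$ has exactly one colour $\chi(v)$ with $\|g_{v,\chi(v)}\|\subseteq p$. For a monochromatic edge, the default applied must be of the third kind, so $U_{uv}\subseteq p$. By (2) we get $U\subseteq p$, which contradicts $\neg\mathsf P(c)$.

Now let $\Sigma$ have at most $N$ members. Take $\chi$ and $\mathcal I$ from Property 5, and put

$$G=\|d\|\cup\bigcup_v\|g_{v,\chi(v)}\|.$$

The assignment $\mathfrak Q(\mathcal I,G)$ satisfies $\Phi_2$, by (iii) and the choice of $G$. Consider the following derivation.

1. Obtain $\mathsf P(0)$ from D3, and detach $\mathsf P(g_{v,\chi(v)})$ for every vertex $v$.
2. For every edge $uv$, obtain $\mathsf P(g_{u,\chi(u)}\sqcup g_{v,\chi(v)})$ by D1. Detach $\mathsf P(d_{uv})$ or $\mathsf P(d_{uv}\sqcup e_{uv})$, according to the colours. In the second case obtain $\mathsf P(d_{uv})$ by D1.
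3. Join the $d_{uv}$ by D1 to obtain $\mathsf P(d)$.

All detached consequents are true under $\mathfrak Q(\mathcal I,G)$; for those of the third kind we use (ii). In each instance of D1 used here, all three atomic formulas are true. So all lines are true.

By Property 5, every formula provable from $\Phi_2$ and these lines with D1 and D2 restricted to $\Sigma$ is true as well. Thus $\bot$ is not provable in this way. But the derivation fails the check, by the first part of the proof. Hence $\Sigma$ is not adequate. ∎

It remains to choose the parameters.

**Corollary 1.** Let $0<\varepsilon\le1$. For all sufficiently large $n$, the problems of Theorems 4 and 5 can be chosen over $n$ basic actions in each of the following ways:

- (a) with size $n^{O(1/\varepsilon)}$ and $N\ge2^{(1-\varepsilon)n}$;
- (b) with size at most $2^{\varepsilon n}$ and $N\ge2^n/n^{O(1/\varepsilon)}$.

*Proof.* We use $kb+1\le n$ of the basic actions. Both problems have size $O(k^4m^2n)$.

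For (a), take $b=\lceil(5/\varepsilon)\log_2n\rceil$ and $k=\lfloor(n-1)/b\rfloor$. For large $n$ we have $k\ge3$ and $16k^4b\le n^4\le m$. The size is $O(n^{5+10/\varepsilon})$, and

$$\log_2N\ge kb-4k\log_2n\ge n-b-\tfrac45\varepsilon n\ge(1-\varepsilon)n.$$

For (b), take $k=\lceil3/\varepsilon\rceil$ and $b=\lfloor(n-1)/k\rfloor$. For large $n$ we have $m\ge16k^4b$. The size is $O(k^4n2^{2\varepsilon n/3})$, which is at most $2^{\varepsilon n}$, and $N\ge2^{n-k}/(16k^4n)^k\ge2^n/n^{k+1}$. ∎

### 3.5 Other Calculi

Adding finitely many valid axiom schemes in action variables does not help. The next statement allows infinitely many.

**Corollary 2.** Add as axioms all formulas obtained by substituting actions into theorems of DAL that contain at most $\ell$ basic actions. In the resulting calculus, every derivation of $\mathsf P(1)$ from $\Phi_1$ under $\Delta_1$ contains more than $N/2^{\ell+2}$ occurrences of atomic formulas.

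*Proof.* Consider such a theorem with $t\ge1$ occurrences of atomic formulas. By Property 1, it follows tautologically from a set $\Gamma$ with at most $2(t+1)2^\ell\le t2^{\ell+2}$ instances of D1 and D2. Substitution preserves each kind of formula in $\Gamma$. So each new axiom with $t$ occurrences has a proof of cost at most $t2^{\ell+2}$. Replace the new axioms by these proofs and apply Theorem 4. ∎

The bound also holds for deontic operators on propositions. Axiomatize K by all tautologies and the distribution axioms $\Box(A\to B)\to(\Box A\to\Box B)$, with modus ponens and necessitation. Standard Deontic Logic, KD, adds $\neg\Box\bot$.

**Corollary 3.** For every $0<\varepsilon\le1$ and all large $n$, there is a theorem of K of modal depth one, with at most $n$ variables and size $n^{O(1/\varepsilon)}$, every proof of which in K or KD uses more than $2^{(1-\varepsilon)n}$ distinct distribution axioms.

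*Proof.* Take the parameters of Corollary 1(a). Read actions as propositional formulas and $\mathsf P(\alpha)$ as $\Box\neg\alpha$. Let $\theta$ be the translation of $\bigwedge\Phi_1\to\mathsf P(c)$. By (2), it is a theorem of K.

For a modal formula $A$, let $Z(A)\subseteq\Omega$ be the set of assignments that falsify $A$ once its boxes are erased. Any further variables are read as false. Every line $A$ of a proof has $Z(A)=\emptyset$.

Suppose that a proof uses at most $N$ distribution axioms. Apply Theorem 3 to the corresponding pairs $(Z(A)\cap U,\,Z(A\to B)\cap U)$, and define $G$ as in the proof of Theorem 4. Give the variables arbitrary truth values. Declare $\Box A$ true iff $Z(A)\cap U\in\mathcal I$ and $Z(A)\setminus U\subseteq G$.

The distribution axioms used are true, since $Z(B)\subseteq Z(A)\cup Z(A\to B)$. Lines obtained by necessitation are true, since $\emptyset\in\mathcal I$. The axiom $\neg\Box\bot$ is true by (iii). So every line is true. As in Theorem 4, however, $\theta$ is false. ∎

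## 4 Illustrating Example

The drones of Section 1 are the case $k=3$ of Theorem 4. A block is a drone, and a vertex is one of its $m=2^b$ routes. A colour is a control centre, and $\mathsf P(g_{v,h})$ says that centre $h$ may supervise route $v$. The action $c$ is flying the mission, and $e_{uv}$ is flying it with routes $u$ and $v$ among those chosen. There are $O(m^2)$ premises.

Suppose first that the drones are told who supervises each route. Each disjunction is then replaced by one of its disjuncts, and the premises become Horn clauses. By Theorem 2, there is a default proof of cost $O(m^2)$.

Without this information, they can argue as follows.

1. For each triple $x$ of routes and each of its three edges $uv$, one instance of D1 gives $\mathsf P(e_{uv})\to\mathsf P(\mu_x)$.
2. The premises tautologically imply that one of these three actions $e_{uv}$ is permitted. This gives $\mathsf P(\mu_x)$.
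3. Joining all the $\mu_x$ takes $m^3-1$ further instances and gives $\mathsf P(c)$. The default now applies.

This proof costs less than $4m^3$. It looks wasteful, because it repeats one argument for every triple. Yet for $b\ge15$, Theorem 4 shows that every default proof costs more than $m^3/(1296\log_2m)^3$. Enumerating the triples is thus optimal up to a factor of $O(\log^3m)$.

## 5 Final Remarks

We have shown that, for problems of polynomial size over $n$ basic actions, no bound of the form $2^{(1-\varepsilon)n}$ holds in general for the cost of default proofs or for the size of adequate sets. The obvious strategy gives $2^n$ up to a polynomial factor. The first lower bound concerns the monotonic part of the calculus. It applies equally to the later axiomatization of DAL in [3], whose axioms other than D1 hold under the assignments of Definition 5. The second shows that basic deontic defaults create the same obstacle when the premises are negated permissions.

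Exponential lower bounds for Hilbert-style modal calculi are due to Hrubeš [9, 10]. Jeřábek extended them to many other logics [11] and gave a short proof for implicational logic [12]. We owe to Hrubeš both the idea of counting distribution axioms and the use of cliques and colourings for this purpose. These works extract a monotone circuit from a proof and then apply circuit lower bounds in the tradition of Razborov [14] and of Alon and Boppana [1]. Much stronger bounds for clique and colouring have since been proved by de Rezende and Vinyals [8]. With cliques coded in binary, as here, their bounds can be fed into Hrubeš's argument to give $2^{\Omega(n)}$. However, the known extractions have at least quadratic overhead, and the functions concerned have monotone circuits of size $2^nn^{O(1)}$. That route therefore stops at half the optimal exponent.

The families in Theorem 3 are duals of the semi-filters of the fusion method of Razborov [15] and Karchmer [13]. Karchmer used semi-filters to obtain a nearly cubic bound for triangles. Cavalar and Oliveira [7] explain their exact relation to cyclic circuits, and the quadratic loss in passing to acyclic ones. Property 2 is the standard extraction of a spread family, as in Alweiss, Lovett, Wu and Zhang [2]. Property 4 is an elementary relative of the robust and colourful sunflower lemmas of [6, 8]. Sheshadri [18] uses cores of spread families, and a deletion argument of the same kind as Property 3, for Lovász–Schrijver proofs. What we add is a construction that respects arbitrary joins while losing almost nothing in the exponent, and its consequences for deontic and default calculi.

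For propositional default logic, Beyersdorff, Meier, Müller, Thomas and Vollmer [4] proved an exponential lower bound for a skeptical calculus. They also showed that proof lengths in the corresponding credulous calculus are tied to those of the classical sequent calculus. The calculus of [5] is credulous too. Unconditional bounds are possible for it because D1 lies outside propositional reasoning.

Two questions remain open here. The degree of the polynomial in Corollary 1(a) grows as $\varepsilon$ decreases, and we do not know whether problems of one fixed polynomial size can require cost $2^{(1-o(1))n}$. The second question concerns the tool support proposed in [5]. Our bounds apply to procedures that handle ideals only by instantiating their axioms, however the instances are chosen. They do not apply to procedures that introduce a name for an unspecified minterm that is not permitted. It would be useful to know how much a rule of this kind shortens default proofs in general.
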